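# Pre-planned Routes for UAV-provided Services with Unknown User Occurrence Rates: Constant-Factor Guarantees and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmanned aerial vehicle (UAV) that sells mobile services pays for flying, hovering and serving from one battery. Wang and Duan studied this trade-off under known demand and left open how a UAV should act when it learns demand in flight. We study that problem when the hotspots' user occurrence rates are unknown and have independent priors, while valuation distributions are known. Our benchmark is the best policy that adapts all routes, hovering times and prices to all observations. For one UAV in any metric, a route fixed before take-off earns a constant fraction of this optimum. It can be computed in time polynomial in the input and the battery size. For $N$ UAVs the loss factor is $O(\kappa)$, where $\kappa\le N$ measures how many batteries one hotspot can drain. The factor is constant for every $N$ if all hotspots lie within $1/2-\varepsilon$ of the flying range, or within $1-\varepsilon$ of it on a planar grid, for fixed $\varepsilon>0$. At radius $1/2+\varepsilon$ in general metrics, no factor $o(N)$ is achievable in polynomial time under the Strongish Planted Clique Hypothesis. If valuations are also uncertain and correlated with the rates, fixed routes can lose an unbounded factor. Our constants are large and not optimized.

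## I. Introduction

UAVs can carry Internet access, edge computing and cached content to places where users gather. The profit from such UAV-provided services (UPS) is limited by energy, since whatever is spent on reaching users or waiting for them is no longer available for serving them. Wang and Duan [1], [2] modeled this with three stages: deployment, energy allocation and dynamic pricing. For known occurrence rates and exponential valuations, they showed in [1] that a single UAV should serve only one hotspot, whereas a fleet may fork. They closed by asking about UAVs that learn from realized user occurrences and decide in flight whether to hover longer.

Learning changes the problem substantially. A UAV now has a reason to travel, and the single-hotspot rule can lose a factor proportional to the number of hotspots. Each observation uses a random amount of energy, which determines the hotspots that remain reachable. A fleet can also fork to search and then gather wherever demand is found. We ask how much of this complexity is needed, and whether a good policy can be computed.

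The closest earlier result is due to Guha and Munagala [3]. They give a $(4+\epsilon)$-approximation for finite-horizon Bayesian bandits in a metric when travel and play have *separate* budgets. The recent work [4] also keeps these budgets separate. A shared budget has been studied in stochastic orienteering. There, fixed routes lose a factor $O(\log\log B)$ for budget $B$ [5], and an unbounded loss is unavoidable [6]. When rewards and processing times are correlated, [7] gives an $O(\log\log B)$-approximation in quasi-polynomial time. Other related works minimize cost in Markov games with switching costs [8], or bound regret on graphs [9] or under resource constraints [10]. None of these gives a constant factor for the present problem.

The main contributions are as follows. Except where stated, valuation distributions are known and the rates have independent priors.

- *Pricing and hovering under unknown rates (Sections III and IV):* We give a pricing rule that needs no prior, and a hovering rule in which each observed user buys extra waiting time. The key observation is that the hovering times realized in one run of an optimal policy are long enough to serve as a plan for an independent run.
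- *Pre-planned routes (Section V-A):* For one UAV in any metric, we compute a fixed route that earns a constant fraction of the adaptive optimum. For a fleet the factor is $O(\kappa)$. To our knowledge, this includes the first constant-factor approximation for finite-horizon Bayesian Bernoulli bandits in which travel consumes the horizon. The guarantee for fixed routes fails if rates and valuations are jointly uncertain.
- *Forking and gathering (Section V-B):* A fleet of any size admits a constant factor below half the flying range in any metric, and below the full range on a planar grid, in each case with a fixed margin. Just above half the range, the general problem is at least as hard as finding dense subgraphs in graphs that contain a clique.

We borrow several tools. Pricing the budget and then solving an orienteering problem comes from [3]. Sampling a run of the optimal policy is standard in stochastic probing [11]. Cutting a path according to its delay comes from [12], [14].

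## II. System Model and Problem Formulation

There are a station $0$ and hotspots $1,\dots,M$, with an integer-valued metric $d$. Let $D_m=d(0,m)$. At time $0$, all $N$ UAVs take off with integer energy $B$. In each slot a UAV flies or hovers, and spends one unit of energy. A flight from $m$ to $m'$ takes $d(m,m')$ slots and is not interrupted. As in [1], no return flight is required.

In each slot, one user occurs at hotspot $m$ with probability $\alpha_m$, and otherwise none does. The rates $\alpha_m$ are unknown and are drawn independently from known priors. Given the rates, all occurrences and valuations are independent. A user at $m$ accepts price $p$ with known probability $q_m(p)=\Pr(\text{valuation}\ge p)$.

A slot at $m$ is *watched* if some UAV hovers there. The fleet then sees whether a user occurs and may offer one price. If the user accepts, one of the UAVs present spends $c$ units of energy, where $c\ge0$ is an integer. No battery may become negative.

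A policy chooses flights (Stage I), hovering times (Stage II) and prices (Stage III). It may use everything that any UAV has observed, and may revisit hotspots. Let $\mathrm{OPT}$ be the largest expected revenue. Priors and valuation distributions have finite supports and rational data. *Polynomial time* means polynomial in the input length, $N$ and $B$.

For example, take $N=1$, $c=0$, $B=4M$, unit distances and unit valuations. Let each rate be $1$ with probability $1/M$ and $0$ otherwise. Any single hotspot yields at most $4$. Inspecting hotspots until a user appears, and then staying, yields at least $2M(1-1/e)$.

No sale is possible after time $H=B-c$. We call $H$ the *flying range* and end every run then. Define
$$\beta_m=H-D_m,\qquad c'=\max\{c,1\},\qquad K_m=\lceil\beta_m/c'\rceil,$$
and discard hotspots with $\beta_m\le0$. With $\bar\alpha$ the largest possible rate, let
$$\kappa=\min\{N,\ \max\{1,c\bar\alpha\}\}.$$

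**Lemma II.1.** *A UAV that ever hovers at $m$ hovers for at most $\beta_m$ slots, and makes at most $K_m$ sales, in its entire run.*

*Proof.* It flies during at least $D_m$ of the $H$ slots. This gives the first bound, and also the second if $c=0$. If $c\ge1$ and it makes $k$ sales, then $D_m+1+ck\le B$. Hence $c(k-1)\le\beta_m-1$, so $k\le K_m$. ∎

Let $h_m$ and $k_m$ be the numbers of watched slots and sales at $m$. We have $h_m\le\beta_m$, and Lemma II.1 gives
$$\sum_m\frac{h_m}{\beta_m}\le N,\qquad \sum_m\frac{k_m}{K_m}\le N. \tag{1}$$
Define the *usage* $x_m=h_m/\beta_m+k_m/(NK_m)$, so that $\sum_mx_m\le2N$.

A *profile* $f$ consists of functions $f_m:[0,1]\to\mathbb R_{\ge0}$ such that $f_m(0)=0$, $f_m$ is nondecreasing, and $f_m(\alpha)/\alpha$ is nonincreasing. Its value is
$$\Gamma(f)=\max_{\text{policies}}\ \mathbb E\sum_m f_m(\alpha_m)x_m .$$

It is convenient to attach to each hotspot an infinite list of slot outcomes, i.i.d. given $\alpha_m$, whose $j$th entry is revealed in the $j$th watched slot. This does not change the law of any run. Let $Z_m\le\infty$ be the position of the first user in the list.

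As in [1], we analyze the three stages backward.

## III. UPS Pricing under an Unknown Occurrence Rate in Stage III

Following the fluid relaxation of dynamic pricing [15], define
$$u_m(\alpha,n)=\max_{p\ge0}\ p\min\{\alpha\beta_mq_m(p),\ nK_m\}. \tag{2}$$
This function is nondecreasing in $\alpha$ and $n$. Multiplying either argument by $\gamma\le1$ preserves at least a fraction $\gamma$ of its value. In particular, $u(\cdot,1)$ is a profile.

**Proposition III.1.** $\mathrm{OPT}\le\kappa\,\Gamma(u(\cdot,1))$.

The best price in (2) depends on the unknown rate. We estimate that rate from the wait for one user. Suppose that $n\ge1$ UAVs are at $m$ at time $H-b$, where $1\le b\le\beta_m$, and have sold nothing. Put $L=\lceil b/3\rceil$.

*Pricing rule:* Wait up to $L$ slots for a user. If the first user occurs in the $t$th slot, post a price that attains $u_m(1/t,n)$ in that slot and the next $L-1$ slots. Each UAV serves at most $\lceil L/c'\rceil$ users.

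**Proposition III.2.** *The pricing rule is feasible. For every true rate $\alpha$, its expected revenue is at least*
$$\frac1{400}\Big(\frac b{\beta_m}\Big)^2u_m(\alpha,n).$$

Both propositions are proved in Appendix A. They reduce our task to stopping UAVs at valuable hotspots while a constant fraction of $\beta_m$ remains.

## IV. UAV's Hovering Time in Stage II

Fix a profile $f$ and a number $\lambda>0$, which represents the opportunity cost of committing one UAV. Let $\varphi_m=(f_m-6\lambda)^+$. For integers $0\le g\le\beta_m$, define the nondecreasing function
$$\psi_m(g)=\mathbb E\Big[\varphi_m(\alpha_m)\max\Big\{\frac g{\beta_m},\ \mathbf 1(Z_m\le g)\Big\}\Big].$$
It measures the value of being willing to wait $g$ slots for a first user.

**Proposition IV.1.** *For every policy and every hotspot $m$,*
$$\mathbb E[\varphi_m(\alpha_m)x_m]\le4\,\mathbb E[\psi_m(h_m)].$$

The right side involves only hovering times that were actually spent. These fit within the batteries in every run, together with the flights between them. A policy may be willing to wait far longer than it usually does, but a long silence suggests a low rate, so this extra patience is worth little.

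We next need a rule that collects $\psi_m(g)$ without knowing $\alpha_m$. Let $a_m$ be the smallest rate in the prior's support with $\varphi_m(a_m)>0$, and set $G_m=\lceil2/a_m\rceil$. If there is no such rate, set $G_m=0$.

*Credit rule:* Start with $g$ credits. Each slot costs one credit, and each user seen adds $G_m$ credits. Leave when no credit remains.

Let $T_m\le\infty$ be the rule's duration on the infinite list of outcomes. For an integer $\Theta\ge1$, put
$$s_m(\alpha;g,\Theta)=\frac{\mathbb E[\min\{T_m,\Theta\}\mid\alpha_m=\alpha]}{\Theta}.$$
This can be computed by dynamic programming over the slot and the credit, with the credit capped at $\Theta$.

**Proposition IV.2.** *For $0\le g\le\beta_m$ and $1\le\Theta\le\beta_m$,*
$$\mathbb E\big[(f_m(\alpha_m)-\lambda)\,s_m(\alpha_m;g,\Theta)\big]\ \ge\ \frac{\psi_m(g)}2-\frac{2\lambda g}{\Theta}.$$

Both propositions are proved in Appendix B.

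## V. UAV Deployment in Stage I

### A. Deployment along Pre-planned Routes

A *route* is a path of length less than $H$ from the station through distinct hotspots. Its *scale* is $\theta=\beta_\ell$, where $\ell$ is its last hotspot. The *delay* of a hotspot $m$ on the route is the length of the route up to $m$, minus $D_m$. By the triangle inequality, delays are nondecreasing along the route and lie in $[0,\theta)$. Also $D_m+d(m,\ell)<H$, so
$$\theta\le\beta_m+d(m,\ell)<2\beta_m. \tag{3}$$

Fix $\sigma\in(0,1/2]$ and let $\Theta(\theta)=\lceil\sigma\theta/4\rceil$. By (3), $\Theta(\theta)\le\beta_m$ for each $m$ on the route. Define
$$w_m(\theta)=\max_{0\le g\le\beta_m}\mathbb E\big[(f_m(\alpha_m)-\lambda)\,s_m(\alpha_m;g,\Theta(\theta))\big]\ \ge0. \tag{4}$$
For routes $P_i$ with scales $\theta_i$, let
$$W=\sum_m\ \max_{i:\,m\in P_i}w_m(\theta_i),$$
where an empty maximum is zero. Finally, let $U=\max_m\mathbb Ef_m(\alpha_m)$. We assume $U>0$, since otherwise $\Gamma(f)=0$.

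**Algorithm 1: Route planning for a profile $f$**

For each $\lambda=2^j\sigma U/(300N)$, where $j=0,\dots,\lceil\log_2(2M)\rceil$:

1. Choose $N$ routes one at a time, each increasing $W$ by at least one third of the largest possible increase.
2. Keep each hotspot on only one route, where its $w_m$ is largest. Drop it if that value is zero. Scales and delays keep their original values.
3. Give each remaining hotspot the credit $g$ that attains (4). Put $\bar s_m=\mathbb E[s_m]$ and $r_m=\mathbb E[f_ms_m]$.
4. Cut each route into pieces on which $\lfloor4\cdot\text{delay}/(\sigma\theta)\rfloor$ is constant. Scan each piece in order, closing a *leg* whenever its sum of $\bar s_m$ reaches $1/2$. Any remainder is also a leg.
5. Keep the $N$ legs of largest weight $\sum r_m$, or all legs if there are fewer.

Return the collection of largest total weight.

Each leg is assigned to one UAV, which independently draws $J$ uniformly from $\{0,\dots,\Theta(\theta)-1\}$. The UAV flies directly to the leg's first hotspot and then follows the leg. At each hotspot it runs the credit rule without selling. When a rule asks for the $(J+1)$st hovering slot of the whole leg, the UAV *settles* where it is. If it completes the leg first, it stops.

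**Theorem V.1.** *For any profile $f$, given by its rational values on the priors' supports, Algorithm 1 runs in polynomial time. It returns disjoint legs of total weight at least $\sigma\Gamma(f)/600$. A UAV that settles at $m$ does so before time $D_m+\sigma\beta_m$, and each $m$ on a returned leg satisfies*
$$\frac{r_m}2\le\mathbb E\big[f_m(\alpha_m)\mathbf 1(\text{a UAV settles at }m)\big]\le r_m. \tag{5}$$

The proof is in Appendix C. Combining the three stages gives our main result.

**Theorem V.2.** *For any metric, any independent priors on the rates and any known valuation distributions, one can compute in polynomial time a policy with expected revenue at least $\mathrm{OPT}/(C\kappa)$, where $C=4\times10^6$. Its UAVs follow disjoint paths fixed before take-off and never communicate. Each sells at no more than one hotspot.*

*Proof.* Apply Theorem V.1 with $f=u(\cdot,1)$ and $\sigma=1/2$. Each settled UAV runs the pricing rule with $n=1$ and $b>\beta_m/2$. Given $\alpha_m$, the outcomes after settling are independent of the past. By Proposition III.2 and (5), the revenue is at least
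$$\frac1{1600}\cdot\frac12\cdot\frac{\Gamma(f)}{1200}.$$
Proposition III.1 completes the proof. ∎

The factor is constant for one UAV, and for any fleet when $c\bar\alpha$ is bounded. In these cases the single-hotspot principle of [1] survives in approximate form: a UAV may inspect many hotspots, but needs to sell at only one. With $c=0$ and unit valuations, the model is a Bayesian Bernoulli bandit with $N$ traveling agents, and $\kappa=1$.

The assumption on valuations cannot simply be dropped.

**Proposition V.1.** *Suppose that the rate and the valuation distribution of each hotspot are drawn from a joint prior, independently across hotspots. For every $k\ge2$ there is an instance with $N=1$ and $c=0$ in which every policy that follows a fixed path earns $O(\mathrm{OPT}/k)$, even with adaptive hovering times and prices.*

The proof, in Appendix D, adapts the tree construction of Bansal and Nagarajan [6]. In that instance silence can be good news, which is the situation excluded in Proposition IV.1.

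### B. Deployment of Multiple UAVs: Forking and Gathering

We return to known valuation distributions. The factor $\kappa$ arises because one busy hotspot may use the service capacity of many UAVs. To avoid it, we send half of the fleet out as scouts and hold the rest in reserve.

Call a set $S$ of hotspots *$\varepsilon$-gatherable* if there is a hub $y\in\{0,\dots,M\}$ such that
$$t_S+d(y,m)\le(1-\varepsilon)H\quad\text{for all }m\in S,\qquad\text{where }t_S=\max_{m\in S\cup\{y\}}D_m. \tag{6}$$

**Theorem V.3.** *Given a partition of the hotspots into $Q$ sets that are $\varepsilon$-gatherable, one can compute in polynomial time a policy with revenue $\Omega(\varepsilon^4/Q)\,\mathrm{OPT}$, for every $N$ and $c$. In particular:*

- *In any metric with all $D_m\le(1-\varepsilon)H/2$, the revenue is $\Omega(\varepsilon^4)\,\mathrm{OPT}$.*
- *If the locations are distinct points of $\mathbb Z^2$, $d$ is the Euclidean distance rounded up, and all $D_m\le(1-2\varepsilon)H$, the revenue is $\Omega(\varepsilon^6)\,\mathrm{OPT}$.*

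The proof is in Appendix E.

Beyond half the range, reserves cannot wait at the station for a report. They must fly out before demand is known, and their path determines which scouts they can help. This choice is computationally difficult.

**Theorem V.4.** *Fix $\varepsilon\in(0,1]$. Suppose that a polynomial-time algorithm returns a policy with revenue at least $\mathrm{OPT}/A(N)$ on all instances with $\kappa=N$ and all $D_m\le(1+\varepsilon)H/2$, and that this policy can be executed in polynomial time. Then a randomized polynomial-time algorithm, given a graph that contains a $k$-clique, finds $k$ vertices spanning $\Omega(k^2/A(2k))$ edges.*

The proof is in Appendix F.

The Strongish Planted Clique Hypothesis states that, for some $\delta\in(0,1/2)$, no $n^{o(\log n)}$-time algorithm detects a clique of size $\lceil n^\delta\rceil$ planted in $G(n,1/2)$. Under this hypothesis, densest $k$-subgraph has no polynomial-time $o(k)$-approximation, even on graphs containing a $k$-clique [16, Theorem 2]. The hypothesis therefore excludes $A(N)=o(N)$. It follows, conditionally, that $O(\kappa)$ in Theorem V.2 cannot be replaced by $o(\kappa)$, and that half the range is the threshold for constant factors in general metrics.

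## VI. Conclusion

When occurrence rates are unknown and independent and valuation distributions are known, a single UAV loses only a constant factor by fixing its route at the station. It needs to adapt only its hovering and its prices. For fleets, the additional difficulty is gathering service capacity, and its tractability depends on the geometry.

Several questions remain. Our constants are far too large to serve as practical performance estimates, and the true loss of fixed routes is unknown. We do not know whether planar fleets admit a constant factor without a range margin. When valuations must also be learned, Proposition V.1 shows that a constant factor requires routes that change in flight.

## Appendix A: Proofs of Propositions III.1 and III.2

We omit the subscript $m$ when considering one hotspot.

*Proposition III.1.* By (2), every price satisfies
$$\alpha pq(p)\le u(\alpha,n)\max\Big\{\frac1\beta,\ \frac{\alpha q(p)}{nK}\Big\}. \tag{7}$$
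Given the rates and the past, a watched slot with price $p$ has expected revenue $\alpha pq(p)$ and sale probability $\alpha q(p)$. Bound the maximum in (7) by a sum and add over watched slots. This gives
$$\mathbb E[\text{revenue at }m]\le\mathbb E\Big[u(\alpha,n)\Big(\frac h\beta+\frac k{nK}\Big)\Big]. \tag{8}$$
For $n=1$, the right side is at most $N\,\mathbb E[u(\alpha,1)x]$.

Alternatively, $K\ge\beta/c'$ bounds the maximum in (7) by $\max\{1,c\bar\alpha\}/\beta$. The revenue at $m$ is therefore also at most $\max\{1,c\bar\alpha\}\,\mathbb E[u(\alpha,1)x]$. Summing over $m$ proves the claim. ∎

*Proposition III.2.* The rule uses at most $2L-1\le3L-2\le b$ slots. Each UAV has energy $b+c$ and spends at most
$$2L-1+c\lceil L/c'\rceil\le3L-2+c\le b+c.$$
So the rule is feasible.

Assume $\alpha>0$, and put $\gamma=L/\beta\le1$ and $\tau=\min\{L,1/\alpha\}\ge1$. The total capacity $K'=n\lceil L/c'\rceil$ satisfies $K'\ge\gamma nK/2$.

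We use the following fact. If $Y$ is a sum of independent Bernoulli variables with mean $\mu$, and $K'\ge1$, then
$$\mathbb E\min\{Y,K'\}\ge\tfrac12\min\{\mu,K'\}. \tag{9}$$
To see this, thin the variables so that $\mu\le K'$. Then use $\min\{Y,K'\}\ge Y-Y^2/(4K')$ and $\mathbb EY^2\le\mu+\mu^2\le2\mu K'$.

Suppose that the first user occurs in slot $t\le\tau$. Let $p$ be the posted price and $q=q(p)$. The number of willing buyers has mean
$$(1+\alpha(L-1))q\ge\frac{Lq}\tau=\frac{\gamma t}\tau\cdot\frac{\beta q}t .$$
By (9), the conditional revenue is at least $\frac{\gamma t}{4\tau}u(1/t,n)$.

We have $1/t\ge\max\{\alpha,1/\beta\}$, and $u(\cdot,n)$ is linear on $[0,1/\beta]$. Hence $u(1/t,n)\ge u(\alpha,n)/\min\{1,\alpha\beta\}$. Each $t\le\tau$ has probability $\alpha(1-\alpha)^{t-1}\ge\alpha/e$, and $\sum_{t\le\tau}t\ge\tau^2/4$. Thus the revenue is at least
$$\frac{\gamma\alpha\tau}{16e}\cdot\frac{u(\alpha,n)}{\min\{1,\alpha\beta\}}\ge\frac{\gamma^2}{16e}u(\alpha,n),$$
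where we used $\alpha\tau=\min\{\gamma\alpha\beta,1\}$. Finally, $\gamma\ge b/(3\beta)$ and $144e<400$. ∎

## Appendix B: Proofs of Propositions IV.1 and IV.2

*Proposition IV.1.* Extend the policy to histories of probability zero by letting it stop. Fix its random choices and the lists of all other hotspots. Let $g\le\beta$ be the number of slots it would watch at $m$ if no user ever appeared there. This number does not depend on $\alpha$ or on the list of $m$.

If $Z>g$, then $h=g$ and $k=0$. Otherwise $h\ge Z$. Since $x\le2$, we obtain
$$x\le2\max\{g/\beta,\ \mathbf 1(Z\le g)\},\qquad h\ge\min\{g,Z\}.$$
It therefore suffices to prove, for fixed $g$ and an independent copy $Z'$ of $Z$, that
$$\mathbb E\,\psi(\min\{g,Z'\})\ge\psi(g)/2. \tag{10}$$

Let $\chi(z)=\mathbb E[\varphi(\alpha)\mid Z=z]$. The posterior given $Z=z+1$ is the posterior given $Z=z$ reweighted by the decreasing function $1-\alpha$. Since $\varphi$ is nondecreasing, Chebyshev's covariance inequality shows that $\chi$ is nonincreasing. This includes $z=\infty$, where $\alpha=0$.

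Put $P=\Pr(Z>g)$. Exchanging $Z$ and $Z'$ and using this monotonicity gives
$$\mathbb E[\chi(Z)\mathbf 1(Z\le Z'\le g)]\ge\frac{1-P}2\,\mathbb E[\chi(Z)\mathbf 1(Z\le g)]\ge\frac{(1-P)^2}2\,\mathbb E\varphi(\alpha).$$
Moreover, $\psi(z)\ge\mathbb E[\chi(Z)\mathbf 1(Z\le z)]$ for $z\le g$, and $\psi(g)\le\mathbb E\varphi(\alpha)$. Splitting according to whether $Z'>g$, we get
$$\mathbb E\,\psi(\min\{g,Z'\})\ge\Big(P+\frac{(1-P)^2}2\Big)\psi(g)=\frac{1+P^2}2\,\psi(g).$$
This proves (10). ∎

*Proposition IV.2.* Fix $\alpha$ in the prior's support and write $s=s(\alpha;g,\Theta)$. We first show that
$$(f(\alpha)-\lambda)s\ge\varphi(\alpha)s-2\lambda g/\Theta. \tag{11}$$

If $\alpha G\le1/2$, then $\varphi(\alpha)=0$. The number of slots used never exceeds the credits received. Wald's identity thus gives
$$\mathbb E\min\{T,\Theta\}\le g+\alpha G\,\mathbb E\min\{T,\Theta\}.$$
Hence $s\le2g/\Theta$, and (11) holds.

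If $\alpha G>1/2$, then $\alpha>a/6$, because $G\le3/a$. The profile properties give $f(\alpha)\ge f(a)/6>\lambda$. Hence $f(\alpha)-\lambda\ge\varphi(\alpha)$, and (11) holds again.

Now suppose that $\varphi(\alpha)>0$, so that $\alpha G\ge2$. Regard the users seen in the $G$ slots bought by a user as that user's children. This is a branching process whose offspring generating function at $1/2$ equals $(1-\alpha/2)^G\le1/e<1/2$. Its extinction probability is therefore at most $1/2$. So, given $Z\le g$, we have $T=\infty$ with probability at least $1/2$.

In addition, $T\ge g$ always, so $\min\{T,\Theta\}/\Theta\ge g/\beta$. Consequently,
$$s\ge\tfrac12\,\mathbb E\big[\max\{g/\beta,\mathbf 1(Z\le g)\}\mid\alpha\big].$$
Substitute this into (11) and average over $\alpha$. ∎

## Appendix C: Proof of Theorem V.1

Write $\Gamma=\Gamma(f)$. Flying directly to one hotspot and staying there shows that $\Gamma\ge U$. Since $x_m\le2$, we also have $\Gamma\le2MU$. Some trial therefore satisfies
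$$\Gamma/300\le\lambda N/\sigma\le\Gamma/150. \tag{12}$$
Steps 1–3 concern this trial.

*Step 1: Good routes exist.* Take a policy that attains $\Gamma$. Using $f_m\le6\lambda+\varphi_m$, $\sum_mx_m\le2N$ and Proposition IV.1, we get
$$\Gamma\le12\lambda N+4\,\mathbb E\sum_m\psi_m(h_m).$$
Fix a run in which $\sum_m\psi_m(h_m)\ge\Gamma/4-3\lambda N$.

For each UAV $i$ that hovers at some hotspot, list those hotspots in the order in which it last hovered at them. By the triangle inequality, this is a route $P_i$. Let $\theta_i$ be its scale, and let $h_{im}$ be the UAV's hovering time at $m$. Lemma II.1 gives $\sum_mh_{im}\le\theta_i$.

For each watched hotspot $m$, let $\theta(m)$ be the largest scale of a route containing it. Then
$$\sum_m\frac{h_m}{\theta(m)}\le\sum_i\sum_m\frac{h_{im}}{\theta_i}\le N.$$
Apply Proposition IV.2 with $g=h_m$ and $\Theta=\Theta(\theta(m))\ge\sigma\theta(m)/4$. These routes satisfy
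$$W\ge\frac\Gamma8-\frac{3\lambda N}2-\frac{8\lambda N}\sigma\ge\frac\Gamma{16},$$
by (12) and $\sigma\le1/2$.

*Step 2: Good routes can be found.* We use the following result on point-to-point orienteering [12], [13]. Given a metric, nonnegative prizes, two endpoints and a length bound, one can find in polynomial time a feasible path collecting at least one third of the maximum prize.

Try each last hotspot $\ell$, with length bound $H-1$. Give each $m$ the amount by which $w_m(\beta_\ell)$ exceeds its current contribution to $W$, or zero if it does not. This implements line 1 of Algorithm 1.

Let $W^*$ be the best value of $N$ routes. At any stage, one of those routes would increase $W$ by at least $(W^*-W)/N$. After $N$ steps,
$$W\ge(1-e^{-1/3})W^*\ge\Gamma/64.$$

*Step 3: The retained legs are heavy.* For each remaining hotspot, $r_m=w_m+\lambda\bar s_m$ with $w_m\ge0$. Call a leg *full* if its sum of $\bar s_m$ is at least $1/2$. A full leg has weight at least $\lambda/2$. If there are at least $N$ full legs, the retained weight is at least $\lambda N/2\ge\sigma\Gamma/600$.

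Suppose there are fewer. Each route has at most $\lceil4/\sigma\rceil\le5/\sigma$ pieces, and each piece has at most one leg that is not full. So there are at most $6N/\sigma$ legs, with total weight at least $\Gamma/64$. The heaviest $N$ have weight at least $\sigma\Gamma/384$.

*Step 4: Execution.* This step holds for every trial. On a leg, the flying time to $m$ is at most $D_m$ plus the difference between the delays of $m$ and the leg's first hotspot. That difference is less than $\sigma\theta/4$. The hovering time before settling is $J<\sigma\theta/4$. By (3), settling occurs before $D_m+\sigma\beta_m$.

Write $\Theta=\Theta(\theta)$, and let $T^-$ be the sum of $T_j$ over the hotspots $j$ that precede $m$ on the leg. The UAV settles at $m$ exactly when $T^-\le J<T^-+T_m$. Given the rates and lists, this has probability
$$\frac{\min\{T_m,(\Theta-T^-)^+\}}\Theta .$$
This is at most $\min\{T_m,\Theta\}/\Theta$, and at least
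$$\frac{\min\{T_m,\Theta\}}\Theta\Big(1-\sum_{j\text{ before }m}\frac{\min\{T_j,\Theta\}}\Theta\Big).$$
The second factor is independent of $(\alpha_m,T_m)$. Its mean is $1-\sum_{j\text{ before }m}\bar s_j>1/2$. Multiplying by $f_m(\alpha_m)$ and taking expectations gives (5). ∎

## Appendix D: Proof of Proposition V.1

*Instance.* The hotspots form a complete binary tree with $k^2$ levels. Each node $v$ receives two numbers, $\beta_v$ and $z_v$. List the numbers of a subtree rooted at $v$ recursively in this order: $\beta_v$, the right subtree, $z_v$, the left subtree. With $\Lambda=4k^2$, assign consecutive decreasing powers of $\Lambda$ to the full list, ending with $\Lambda$.

The edge from $v$ to a child $w$ has length $\beta_v-\beta_w$. The station is joined to the root by an edge of length one, and $H=\beta_{\rm root}+1$. Thus $\beta_v=H-D_v$, as required. The edge above $w$ is longer than $\beta_w$, so a UAV at $w$ cannot leave its subtree in time.

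Let $\omega_v=(1-1/k)^j$, where $j$ is the number of right turns from the root to $v$. Node $v$ has three possible types:

- With probability $1-1/k$, its rate is $1$ and all valuations are zero.
- With probability $1/k-1/k^2$, its rate is zero.
- With probability $1/k^2$ it is *rich*: its rate is $1/z_v$ and all valuations equal $k^2\omega_vz_v/\beta_v$.

No policy earns more than $\omega_v$ in expectation at $v$.

*An adaptive policy.* At $v$, watch one slot and go left if a user appears. Otherwise watch $z_v$ more slots. If a user appears, stay and sell at the rich price. If none does, go right.

Every long wait up to and including the one at $v$ lasts at most $\beta_v/\Lambda$ slots. The total watching time is thus at most $k^2(1+\beta_v/\Lambda)\le\beta_v/2$. The UAV stays at a rich node with probability at least $(1-1/z_v)(1-1/e)\ge1/2$. Hence reaching $v$ is worth at least $\omega_v/4$.

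Count $\omega$ as zero after the UAV has stopped. From one level to the next, its expectation is multiplied by at least
$$\Big(1-\frac1k\Big)+\Big(\frac1k-\frac1{k^2}\Big)\Big(1-\frac1k\Big)\ge1-\frac2{k^2}.$$
Summing over the $k^2$ levels gives $\mathrm{OPT}=\Omega(k^2)$.

*A fixed path.* We may assume that the path descends the tree. Call a node on it *left* if the next node lies in its left subtree. The other nodes contribute at most $\sum_{j\ge0}(1-1/k)^j=k$.

For a left node $v$, let $y_v$ be the probability that the UAV reaches $v$ and would watch at least $z_v/\Lambda$ slots there if no user appeared. This event is independent of the type of $v$. If it occurs and the rate is zero, no later node can be watched, since each has $\beta\le z_v/\Lambda$. These terminal events are disjoint, and have probabilities at least $y_v/(2k)$. Therefore $\sum_vy_v\le2k$.

Given that $v$ is rich, a user is seen there with probability at most $y_v+1/\Lambda$. The expected number of sales is then at most $1+\beta_v/z_v\le2\beta_v/z_v$. So $v$ contributes at most $2(y_v+1/\Lambda)$, and the whole path earns at most $5k+1$. ∎

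## Appendix E: Proof of Theorem V.3

Theorem V.2 covers $N=1$. Assume $N\ge2$, and put $N'=\lfloor N/2\rfloor\ge N/3$.

*Planning.* For a set $S$ of the partition and a number $\rho>0$, define the profile
$$f_m(\alpha)=\max_{p\ge\rho/K_m}p\min\{\alpha\beta_mq_m(p),NK_m\}\quad(m\in S),$$
with $f_m=0$ outside $S$. Run Algorithm 1 with $\sigma=\varepsilon/4$. Give its heaviest $\lceil N/2\rceil$ legs to scouts, and let $r$ be their total weight. These legs lie in $S$. We may assume $r>0$. The $N'$ reserves fly to the hub and wait, ignoring what they see there.

Let
$$\nu_m=\frac{\beta_m}\rho\max_{p\ge\rho/K_m}pq_m(p),\qquad n_m^*(\alpha)=\min\{N,\nu_m\alpha\}.$$
We claim that
$$\rho\,n_m^*(\alpha)\le f_m(\alpha)\le u_m(\alpha,n_m^*(\alpha)). \tag{13}$$
For the first inequality, use the price that defines $\nu_m$. The second is immediate if $n_m^*=N$. Otherwise, the same price gives $u_m(\alpha,n_m^*)\ge\rho\nu_m\alpha\ge f_m(\alpha)$.

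*Gathering.* Put $L=\lfloor\varepsilon H/4\rfloor$. A scout that settles does so by time $t_S+L$. It counts the users $X$ in the next $L$ slots and prepares a request for
$$R=\min\{N',\lfloor\nu_mX/L\rfloor\}$$
reserves, with $R=0$ if $L=0$. It sends the request independently with probability $\pi=\min\{1,\rho N'/(4r)\}$.

At time $t_S+2L$, requests are filled in a fixed order until the reserves run out. The team at $m$ consists of the scout and any reserves sent there. It starts the pricing rule at time $t_S+2L+d(y,m)$. By (6), it has $b\ge\varepsilon H/2\ge\varepsilon\beta_m/2$.

*Revenue.* By (5) and (13), the expected total request is at most $\pi r/\rho\le N'/4$. Condition on one scout settling at $m$ and on $\alpha_m=\alpha$. The other scouts use disjoint hotspots and independent random choices. Their total request is therefore independent of this scout's data, and is at most $N'/2$ with probability at least $1/2$. In that event, a request sent by this scout receives at least $R/2$ reserves. Let $n$ be the team's size.

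Suppose that $\alpha L\ge1$. The Paley–Zygmund inequality gives $\Pr(X\ge\alpha L/2)\ge1/8$, and in this event $1+R\ge n_m^*(\alpha)/2$. So $n\ge n_m^*(\alpha)/4$ with probability at least $\pi/16$. By (13),
$$\mathbb E\,u_m(\alpha,n)\ge\pi f_m(\alpha)/64.$$

Suppose instead that $\alpha L<1$. Then $\alpha(L+1)<2$, so $\alpha\beta_m<8/\varepsilon$. Hence
$$u_m(\alpha,n)\ge u_m(\alpha,1)\ge\frac{f_m(\alpha)}{\max\{1,\alpha\beta_m\}}\ge\frac{\varepsilon f_m(\alpha)}8 .$$

Combining both cases with Proposition III.2 and (5), the policy earns at least
$$\frac{\varepsilon^2}{1600}\cdot\frac{\varepsilon\pi}{64}\cdot\frac r2=\Omega(\varepsilon^3)\min\Big\{r,\frac{\rho N'}4\Big\}. \tag{14}$$

*Choosing $S$ and $\rho$.* Let $\mathrm{OPT}_S$ be the largest expected revenue obtainable in $S$. Some set has $\mathrm{OPT}_S\ge\mathrm{OPT}/Q$. Take $\rho$ with $\mathrm{OPT}_S/4\le\rho N\le\mathrm{OPT}_S/2$.

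By (1), sales at prices below $\rho/K_m$ bring at most $\rho N$ in total. The argument for (8), with $n=N$, bounds the remaining revenue in $S$ by $\Gamma(f)$. Thus $\Gamma(f)\ge\mathrm{OPT}_S/2$, and Theorem V.1 gives $r\ge\varepsilon\,\mathrm{OPT}_S/9600$. Since $\rho N'\ge\mathrm{OPT}_S/12$, the bound (14) is $\Omega(\varepsilon^4)\,\mathrm{OPT}_S$.

The value $\mathrm{OPT}_S$ lies between $U_S=\max_{m\in S,\,p}\mathbb E[\alpha_m]\,pq_m(p)$ and $MBU_S$. It therefore suffices to try each $S$ with logarithmically many values of $\rho$, and keep the trial with the largest bound (14).

*The two special cases.* In the first, all hotspots form one gatherable set with the station as hub. In the second, choose a maximal set of hotspots with pairwise distances greater than $\varepsilon H$, and use them as hubs. Every hotspot is within $\varepsilon H$ of a hub, so (6) holds. The hubs lie in a disc of radius $H$ and have Euclidean separation greater than $\varepsilon H/2$. Hence $Q=O(\varepsilon^{-2})$. ∎

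## Appendix F: Proof of Theorem V.4

*Instance.* Let $(V,E)$ be an $n$-vertex graph containing a $k$-clique, where $k\ge2$. Assign its vertices independently and uniformly to classes $V_1,\dots,V_k$. The expected number of classes meeting the clique is at least $(1-1/e)k$. So, with probability at least $1/4$, at least $k/2$ classes meet it. Assume that this happens, and put an isolated dummy vertex in each empty class.

Set
$$N=\Delta=2k,\qquad R=\lceil4(k+1)\Delta/\varepsilon\rceil,\qquad c=R,\qquad H=2R.$$
For $t=1,\dots,k$, layer $t$ contains a *market* $(j,t)$ for each $j\in V$ and a *relay* for each $v\in V_t$. Distances are shortest-path distances along the following edges:

- The station is joined to every point of layer $1$, with length $R+\Delta$.
- Market $(j,t)$ is joined to $(j,t+1)$, with length $\Delta$. These markets form *ray* $j$.
- Any two relays in consecutive layers are joined, with length $\Delta$.
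- If $v\in V_t$ and $jv\in E$, a *long edge* joins relay $v$ to $(j,t)$, with length $R-(t+1)\Delta\ge3R/4$.

Layer $t$ is at distance $D_t=R+t\Delta\le(1+\varepsilon)H/2$ from the station. Relays have rate zero. Each market is independently *live*, with rate one, with probability $\delta=(nk)^{-2}$. Otherwise its rate is zero. All valuations equal one. Every $K_m$ equals one, and $\kappa=N$.

*Lower bound on OPT.* Send $k$ scouts along the rays of the clique. Send $k$ reserves along relays $v_1,\dots,v_k$, choosing a clique vertex whenever possible. Every UAV hovers for one slot in each layer, and so completes layer $t$ at time $D_t+t$.

If a scout finds a live market $(j,t)$ with $jv_t\in E$, the reserves reach it at time $H-\Delta+t\le H-k$ and make $k$ sales. There are at least $k(k-1)/2$ such markets. Each is the only live market with probability at least $\delta/2$. Hence
$$\mathrm{OPT}\ge\delta k^2(k-1)/4. \tag{15}$$

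*Upper bound for a given policy.* Fix the policy's random choices, and simulate it with no live market. Let $I\subseteq V$ be the set of rays watched in this run. Different rays are more than $R$ apart, so each UAV watches at most one. Thus $|I|\le2k$. Put
$$Y=\sum_{t=1}^k\ \max_{v\in V_t}\big|\{j\in I:jv\in E\}\big|.$$

Suppose that $(j,t)$ is the only live market. If $j\notin I$, the policy earns nothing. In any case, the run agrees with the simulated one through time $D_t$. For a given UAV, let $x$ be its position at that time, or its destination if it is in flight. The point $x$ does not depend on $j$. This UAV can sell only if
$$\max\{D_t,D_x\}+d(x,(j,t))<2R. \tag{16}$$

A shortest path in (16) has length less than $R$. It therefore avoids the station and uses at most one long edge. If it uses none, then $x$ lies on ray $j$.

Otherwise $x$ is a relay in some layer $t'$. The path takes $\ell$ relay edges to a relay $v\in V_s$, then a long edge to $(j,s)$, and then follows ray $j$. Substituting the lengths into (16) gives
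$$(\max\{t,t'\}-t)+\ell+(t-s+|t-s|)<1.$$
All three terms are nonnegative integers, so all vanish. Hence $x=v$, $s=t'=t$, and $jv\in E$.

For each UAV and each $t$, the number of $j\in I$ satisfying (16) is thus at most one plus the $t$th term of $Y$. Two or more markets are live with probability at most $(nk\delta)^2=\delta$, and revenue never exceeds $N$. The policy therefore earns at most
$$\delta N(k+Y+1).$$
Comparing with (15) and averaging over the policy's random choices gives
$$\mathbb EY\ge\frac{k(k-1)}{8A(2k)}-k-1. \tag{17}$$

*Extracting a dense subgraph.* The set $I$, together with the non-dummy maximizers in the definition of $Y$, has at most $3k$ vertices and spans at least $Y/2$ edges. Pad it to $k$ vertices if necessary. A random $k$-subset retains each edge with probability at least $1/15$.

We also consider a vertex together with $k-1$ of its neighbors, which spans at least $k-1$ edges. By (17), the better of the two sets spans $\Omega(k^2/A(2k))$ edges in expectation. The number of edges always lies between $1$ and $k^2$, so polynomially many repetitions achieve this bound with high probability. ∎
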